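# How Far Can Nonlinear Lyapunov Functions Narrow the Throughput Gap of Routing Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Jin and Ozbay bound the throughput of two parallel links with spillback and random driver compliance. Their Lyapunov and test functions contain a term linear in the link densities, and they suggest that a nonlinear term would narrow the gap between the bounds. We establish limits of this remedy for i.i.d. compliance. First we study logit routing at high gain and small step size, under explicit conditions on the mean drift. In the limit, any fixed finite-dimensional space of analytic terms certifies at most the flow of a chattering motion, and polynomials approach this value. In a variant of their numerical example, the certified demand stays below 0.896 while the throughput exceeds 0.952. If the routing costs may carry a small ripple, a polynomial degree linear in the gain is necessary and sufficient in the worst case to reach a fixed small accuracy. Then we study identical links with a fixed step size and nearly full compliance. For every finite-dimensional space of bounded terms, each bound is wrong by a factor close to two under some dead-band policy. A linear term already guarantees the factor two on these links.

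## I. INTRODUCTION

### A. Motivation

An operator who routes traffic over two parallel links needs to know how much demand the network can carry when drivers comply at random. For links with finite storage, Tang, Jin and Ozbay [1, Theorems 2 and 3] give a stability condition and an instability condition. Each is a semi-infinite program in the coefficients of a linear term $\theta_1x_1+\theta_2x_2$. Some demands satisfy neither condition. The authors propose nonlinear terms to reduce this gap, at a higher computational cost, and they repeat the proposal in their work on pricing [2].

We examine this proposal. The program remains linear in its unknowns if the new term ranges over a finite-dimensional space, such as the polynomials of a given degree. We show that a fixed space of this kind can leave a substantial gap however large it is, even for the logit routing, flow functions and uniform compliance of the type used in [1].

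### B. Related work

Drift inequalities are a standard way to bound stationary averages [3], [4]. In several settings they are sharp when the auxiliary function is unrestricted [5], [6]. The closest negative result we know is due to Fantuzzi et al. [4]: as noise vanishes, polynomial bounds of fixed degree are spoiled by unstable equilibria. Our logit examples have a different cause. Their mean dynamics have a globally attracting equilibrium, and the certified flow is not the long-run flow of any trajectory of these dynamics.

For switched linear systems, no fixed degree suffices to certify stability [7], and related results cover other finitely parametrized classes [8]. Zhao, Zhao and Gan [9] prove exponential degree bounds for specially constructed polynomial vector fields in dimension at least eight. These works concern the existence of a stability certificate. We identify the throughput that a restricted certificate proves in a given stochastic traffic model. We know of no earlier lower bound for nonlinear versions of the criteria in [1], [2].

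The two flow levels below correspond to the sliding motions of Filippov and of Utkin, which are known to differ when the control enters nonlinearly [10]. Deterministic two-route models with blocking are studied in [11]. Our proofs borrow the saturation argument for queues [12], max-separable Lyapunov functions [13], localization of weighted polynomials [14], and Richter's theorem on finitely supported measures [15].

### C. Our contributions

Two questions guide the paper:

1. How much demand can a nonlinear term of bounded complexity certify under logit routing?
2. Can any finite-dimensional space of terms improve the worst-case guarantee of the linear term over all monotone policies?

For the first question we take the step size small relative to the inverse of the logit gain $\nu$, and we impose conditions on the mean drift (Assumptions 2 and 3). Polynomials of degree $O(\nu)$ then close the gap to any fixed accuracy (Theorem 1). Under one more sign condition, every fixed finite-dimensional analytic space stalls at or below an explicit *chattering flow* as $\nu\to\infty$, and this level is exact (Theorem 2). After a cost ripple of size $O(1/\nu)$, the same level limits all polynomials of degree up to a constant times $\nu$, and also splines with freely chosen knot lines (Theorem 3). Thus the order $\nu$ is optimal whenever the chattering flow is below the limiting throughput.

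For the second question the answer is no on two identical triangular links. The linear term is always within a factor of two there. With nearly full compliance, every finite-dimensional space loses almost this factor in each bound (Theorem 4).

Section II sets up the model. Sections III and IV treat the two questions, and Section V lists what remains open.

## II. MODELING AND FORMULATION

We use the finite-storage model of [1]. An upstream link $0$ feeds a major link $1$ and a minor link $2$. The densities $X=(X_1,X_2)$ lie in $\mathcal X=[0,\bar x_1]\times[0,\bar x_2]$, and $X_0\ge0$. A fraction $\beta(X)$ of the drivers is advised to take link 2, and a fraction $C(t)$ of those comply. The inflows are

$$q_1=\min\{(1-\beta(X)C)f_0(X_0),\,r_1(X_1)\},\qquad q_2=\min\{\beta(X)Cf_0(X_0),\,r_2(X_2)\}.$$

In one step, $X_0$ changes by $h(D(t)-q_1-q_2)$, and $X_e$ changes by $h(q_e-f_e(X_e))$ for $e=1,2$. Here $D(t)$ is the demand and $h$ is the time step divided by the link length.

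**Assumption 1 (Flows, routing and noise).**

- 1.1 The sending flows $f_e$ are Lipschitz and nondecreasing, with $f_e(0)=0$. Also $f_0(x_0)=Q_0$ for all $x_0\ge x_0^c$.
- 1.2 The receiving flows $r_e$ are Lipschitz and nonincreasing, with $r_e(\bar x_e)=0$. The Lipschitz constants of all $f_e$ and $r_e$ are at most $1/h$, so densities remain in their ranges.
- 1.3 The policy $\beta:\mathcal X\to[0,1]$ is continuous, nondecreasing in $x_1$ and nonincreasing in $x_2$.
- 1.4 The sequences $C(t)\in[0,1]$ and $D(t)\ge0$ are independent of each other and i.i.d. The demand is bounded and has mean $\alpha$.

Compliance is thus independent of the state, as in the numerical examples of [1]. Our examples use $f_0=\min\{x_0,Q_0\}$ and satisfy Assumptions 1–3 of [1]. They satisfy its Assumption 4.2 if zero demand is possible, since they empty when $D\equiv0$.

While $X_0\ge x_0^c$, the pair $X$ follows the *saturated chain* $x\mapsto x+h\Delta(x,\beta(x),C)$, where

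$$\Delta_1(x,s,c)=\min\{(1-sc)Q_0,r_1(x_1)\}-f_1(x_1),$$
$$\Delta_2(x,s,c)=\min\{scQ_0,r_2(x_2)\}-f_2(x_2).$$

Let $b(x,s)=\mathbb E\Delta(x,s,C)$ be the mean drift under the split $s$, and let $F=f_1+f_2$ be the discharge. The following properties are immediate:

- $b_e$ is Lipschitz and depends on $x$ only through $x_e$.
- $b_e+f_e$ is nonincreasing in $x_e$.
- $b_1$ is nonincreasing in $s$, $b_2$ is nondecreasing in $s$, and both are concave in $s$.

For a bounded Borel function $u$ put $Lu(x)=h^{-1}\big(\mathbb Eu(x+h\Delta)-u(x)\big)$, where $\Delta=\Delta(x,\beta(x),C)$. If $u$ is $C^1$ along the possible steps, then

$$Lu(x)=\mathbb E\int_0^1\nabla u(x+th\Delta)\cdot\Delta\,dt. \tag{1}$$

The Lyapunov function of [1] is $x_0(x_0/2+\theta_1x_1+\theta_2x_2)$. Replace its linear term by $x_1+x_2-u(x)$. For large $x_0$, the drift becomes $hx_0(\alpha-F-Lu)+O(1)$. The same expression governs the test function used for instability. A family $\mathcal U$ of terms therefore yields the bounds

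$$\underline\alpha(\mathcal U)=\sup_{u\in\mathcal U}\inf_{\mathcal X}(F+Lu),\qquad \overline\alpha(\mathcal U)=\inf_{u\in\mathcal U}\sup_{\mathcal X}(F+Lu). \tag{2}$$

The choices $u=\sum_e(1-\theta_e)x_e$ with $\theta\in[0,1]^2$ give the thresholds of [1].

We write $\mathcal P_k$ for the polynomials of degree at most $k$. A bounded Borel function belongs to $\mathcal S_{k,m}$ if some $m$ lines cut $\mathcal X$ into cells on whose interiors it agrees with members of $\mathcal P_k$. Coefficients and lines are unrestricted and may depend on the policy.

**Definition 1 (Stability and throughput).** As in [1], the network is *stable* if $\limsup_n n^{-1}\sum_{t<n}\mathbb E[X_0(t)+X_1(t)+X_2(t)]$ is bounded uniformly over initial conditions. The *throughput* $\alpha^*$ is the supremum of the mean demands for which some demand law gives stability, with $\sup\emptyset=0$.

The next lemma is a standard saturation argument. Its proof is in the Appendix.

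**Lemma 1.** *Under Assumption 1, let $\alpha_-$ and $\alpha_+$ be the least and greatest values of $\pi(F)$ over stationary laws $\pi$ of the saturated chain. The network is stable if $\alpha<\alpha_-$ and unstable if $\alpha>\alpha_+$. For every family $\mathcal U$,*

$$\underline\alpha(\mathcal U)\le\alpha_-\le\alpha^*\le\alpha_+\le\overline\alpha(\mathcal U).$$

The remaining assumptions are used only in Section III.

**Assumption 2 (Equilibrium of a fixed split).** For each $s\in[0,1]$, the field $b(\cdot,s)$ has exactly one zero $\xi(s)$ in $\mathcal X$.

By compactness $\xi$ is continuous. Moreover, $\xi_1$ is nonincreasing and $\xi_2$ is nondecreasing.

Let $y(x)=a_0+a_1x_1-a_2x_2$, with $a_1,a_2>0$, be a difference of affine link costs. Its zero set in $\mathcal X$ is the equal-cost segment $\Gamma$.

**Assumption 3 (Two states of equal cost).**

- 3.1 There is a split $s^*$ with $x^*:=\xi(s^*)\in\Gamma$.
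- 3.2 There are $x^\circ\in\Gamma\cap\operatorname{int}\mathcal X$ and $p\in(0,1)$ with $(1-p)b(x^\circ,0)+pb(x^\circ,1)=0$.
- 3.3 The curve $s\mapsto b(x^\circ,s)$ is not contained in a line, and $F(x)>F(x^\circ)$ for all $x\in\Gamma$ with $x_1>x_1^\circ$.

A steady split sustains $x^*$. Rapid alternation between the two extreme recommendations would sustain $x^\circ$, so we call $F(x^\circ)$ the *chattering flow*. Alternation loses flow because the recommended link blocks part of its inflow.

## III. ANALYSIS OF THE GAP UNDER LOGIT ROUTING

Let $\sigma(t)=1/(1+e^{-t})$. The logit policy with gain $\nu$ and costs $g_1,g_2$ is

$$\beta(x)=\sigma\big(\nu(g_1(x_1)-g_2(x_2))\big). \tag{3}$$

The map $s\mapsto\beta(\xi(s))$ has a fixed point $\tilde s$. We put $\tilde x=\xi(\tilde s)$. Throughout this section the flow functions and the compliance law are fixed, and constants may depend on them.

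**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda\ge1$ and $\varepsilon>0$. There is $K$ with the following property. For every policy (3) with $\nu\ge1$, $g_e\in C^1(\mathbb R)$ and $1/\Lambda\le g_e'\le\Lambda$, every $h\le1/(K\nu)$ and every $k\ge K\nu$,*

$$F(\tilde x)-\varepsilon\le\underline\alpha(\mathcal P_k)\le\alpha^*\le\overline\alpha(\mathcal P_k)\le F(\tilde x)+\varepsilon.$$

The degree cannot be chosen independently of the gain, even for affine costs.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\beta=\sigma(\nu y)$. Suppose that*

$$\nabla y\cdot b(x^\dagger,1)>0\quad\text{for some }x^\dagger\in\Gamma\cap\operatorname{int}\mathcal X. \tag{4}$$

*Fix a finite-dimensional space $\mathcal U$ of real-analytic functions on a connected neighborhood of $\mathcal X$. As $\nu\to\infty$ and $h\nu\to0$,*

$$\alpha^*\to F(x^*),\qquad \limsup\underline\alpha(\mathcal U)\le F(x^\circ).$$

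*The second level is exact: $\lim_{k\to\infty}\liminf\underline\alpha(\mathcal P_k)=F(x^\circ)$.*

Condition (4) describes a state of equal costs where the major link becomes the costlier one although every driver is advised to avoid it. In Example 1 it is caused by non-compliance in almost empty traffic. Analytic continuation transfers its effect to the congested states.

Next we add a ripple of amplitude $A/\nu$ to the cost of the major link:

$$\beta(x)=\sigma\Big(\nu y(x)+A\sin\frac{\nu a_1x_1}{2A}\Big). \tag{5}$$

This is a policy (3) with $a_1/2\le g_1'\le3a_1/2$ and $g_2'=a_2$. For $A=0$ we omit the ripple.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. There are $A$ and $K$ such that, for all $\nu\ge K$ and $h\le\nu^{-2}$, the policy (5) satisfies $|\alpha^*-F(x^*)|\le\varepsilon$ and:*

1. *$\underline\alpha(\mathcal S_{k,m})\le F(x^\circ)+\varepsilon$ if $1\le k(m+1)\le\nu/K$;*
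2. *$\underline\alpha(\mathcal P_k)\ge F(x^\circ)-\varepsilon$ if $k\ge K$;*
3. *$\underline\alpha(\mathcal P_k)\ge F(x^*)-\varepsilon$ if $k\ge K\nu$.*

Since $\mathcal P_k\subset\mathcal S_{k,0}$, raising the degree from $K$ to $\nu/K$ gains at most $2\varepsilon$. If $F(x^\circ)<F(x^*)$, the degree in Theorem 1 has the optimal order for every sufficiently small $\varepsilon$.

### A. Numerical examples

*Example 1.* Take the links of [1] with the speeds of the minor link halved:

$$f_1=\min\{x_1,0.6\},\quad r_1=1.2-0.5x_1,\quad f_2=\min\{0.4x_2,0.4\},\quad r_2=0.8-0.2x_2.$$

Let $Q_0=1$, let $C$ be uniform on $[0,1]$, and let $y=x_1-x_2$.

To check Assumption 2, note that $b_e$ is strictly decreasing wherever $f_e$ is strictly increasing. Where $f_1$ is flat, $r_1\le0.9$ binds with positive probability, so $b_1$ is strictly decreasing there too. Where $f_2$ is flat, a zero of $b_2$ requires $s\ge0.8>r_2$, and the same argument applies.

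Now let $x=(t,t)$ with $0.7\le t\le0.9$. Then $F=0.6+0.4t$ and $b(x,0)=(0.6-0.5t,\,-0.4t)$. For $s\ge0.7$,

$$b(x,s)=\Big(0.4-\frac s2-\frac{(1-r_1)^2}{2s},\ \ r_2-\frac{r_2^2}{2s}-0.4t\Big).$$

The first component vanishes at $s=0.4+\sqrt{0.16-(1-r_1)^2}$. At this split, the second equals $0.0016$ for $t=0.88$ and is below $-0.004$ for $t=0.89$. This gives $x^*$.

The determinant of $b(x,0)$ and $b(x,1)$ exceeds $0.0016$ at $t=0.73$ and is below $-0.0008$ at $t=0.74$. Their first components have opposite signs, so this gives $x^\circ$. For small $s$ only $b_2$ varies with $s$, whereas $b_1(x^\circ,1)<b_1(x^\circ,0)$. Hence Assumption 3.3 holds.

Finally, $b((0.01,0.01),1)=(0.49,\,0.475598)$, which proves (4). Theorem 2 applies with

$$0.892<F(x^\circ)<0.896,\qquad 0.952<F(x^*)<0.956.$$

In the limit, the network loses less than 4.8% of its capacity. No fixed finite-dimensional analytic space certifies a loss below 10.4%.

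The proof uses the constraints in (2) only on $[0.005,0.75]^2$, so discarding heavily congested states does not help. For the unmodified links of [1] and its cost difference $y=x_1-2x_2$, the functions $b$ and $F$ take the same values at $(t,t/2)$. Theorem 3 therefore applies to those links with the same two levels.

*Example 2.* Consider triangular links with capacities $Q_1\ge Q_2>0$:

$$f_e=\min\{x_e,Q_e\},\qquad r_e=\min\{Q_e,2Q_e-x_e\},\qquad Q_0=Q_1+Q_2. \tag{6}$$

Each step multiplies $(x_e-Q_e)_+$ by at most $1-h$. So the box $[0,Q_1]\times[0,Q_2]$ is invariant and carries all stationary laws, and (2) remains valid when restricted to it. At least one link is always offered its capacity. On this box, the linear term $u=x_1+x_2$ thus certifies $Q_2$ for every policy.

Let $C$ be uniform on $[1-\eta,1]$, with $0<\eta\le1/2$. Assumption 2 holds, because $b_e$ has slope $-1$ up to $Q_e$ and is negative beyond it. We have $\xi(0)=(Q_1,0)$ and $\xi(1)=(\eta Q_0/2,Q_2)$. Put

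$$x^*=\xi(Q_2/Q_0)=(Q_1,(1-\eta/2)Q_2),\qquad x^\circ=\eta\,\xi(0)+(1-\eta)\,\xi(1).$$

Both coordinates of $x^*$ exceed those of $x^\circ$, and $b(x^\circ,s)=\xi(s)-x^\circ$. The line through these points therefore satisfies Assumption 3. As $\eta\to0$, we get $F(x^\circ)\to Q_2$ and $F(x^*)\to Q_1+Q_2$. Hence the certified fraction of the throughput in part 1 of Theorem 3 can be arbitrarily small.

### B. Proof of Theorem 1

We use a case of the simultaneous Jackson theorem [16]. If $V\in C^2(\mathbb R^2)$ is supported in a fixed ball and $k\ge1$, then some $u\in\mathcal P_k$ satisfies $|\nabla(V-u)|\le c\|\nabla^2V\|_\infty/k$ on that ball. In this proof, constants $c$ do not depend on $g_e$, $\nu$, $h$ or $k$.

Let $\Pi$ be the projection onto $\mathcal X$. Extend $F$ and $b$ to $\mathbb R^2$ as $F(\Pi x)$ and $b(\Pi x,s)+\Pi x-x$. Then $b_e(x,s)$ has the sign of $\xi_e(s)-x_e$. For each $\tau>0$, monotonicity and compactness bound $|b_e(x,s)|$ away from zero on $\{|x_e-\xi_e(s)|\ge\tau\}$, uniformly in $s$. The field $B(x)=b(x,\beta(x))$ is $c\nu$-Lipschitz.

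Define

$$U(x)=\max_{e=1,2}|g_e(x_e)-g_e(\tilde x_e)|.$$

Almost everywhere, the maximizing index $e$ is unique. Suppose that $e=1$ and $x_1>\tilde x_1$. Then the cost difference at $x$ is at least that at $\tilde x$, so $\beta(x)\ge\tilde s$ and $B_1(x)\le b_1(x,\tilde s)<0$. The other three cases are symmetric. Thus

$$B\cdot\nabla U\le-|b_e(x,\tilde s)|/\Lambda\quad\text{a.e.}$$

We also have $|x_e-\tilde x_e|\ge|x-\tilde x|_\infty/\Lambda^2$. So the right side is bounded away from zero wherever $|F(x)-F(\tilde x)|>\varepsilon/2$. Since $F$ is bounded, there is a constant $M$ with

$$|F-F(\tilde x)|+M\,B\cdot\nabla U\le\varepsilon/2\quad\text{a.e.} \tag{7}$$

Let $V$ be the convolution of $MU$ with a standard mollifier of radius $\delta\le1$. Then $\|\nabla^2V\|_\infty\le c/\delta$. Averaging (7) and using the Lipschitz bounds on $F$ and $B$ gives

$$|F-F(\tilde x)|+B\cdot\nabla V\le\varepsilon/2+c\nu\delta.$$

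Multiply $V$ by a fixed smooth cutoff equal to one near $\mathcal X$, and apply the Jackson theorem. This gives $u\in\mathcal P_k$ with $|\nabla(V-u)|\le c/(k\delta)$ on $\mathcal X$. By (1),

$$|F-F(\tilde x)|+Lu\le\varepsilon/2+c\nu\delta+c(h+1/k)/\delta\quad\text{on }\mathcal X.$$

Choose $\nu\delta$ to be a small constant, and then choose $K$ large. The right side is then at most $\varepsilon$. Using $u$ and $-u$ in (2), together with Lemma 1, proves the theorem. ∎

### C. Proof of Theorem 2

The following lemma also serves Theorem 3.

**Lemma 2.** *Let Assumptions 1–3 hold. In (a) and (b), take the policy (5) with fixed $A\ge0$, and let $\nu\to\infty$ and $h\nu\to0$.*

*(a) We have $\tilde x\to x^*$ and $\alpha^*\to F(x^*)$.*

*(b) For each $\varepsilon>0$, some fixed polynomial $u$ satisfies $\liminf\min_{\mathcal X}(F+Lu)\ge F(x^\circ)-\varepsilon$.*

*(c) Every neighborhood of $x^\circ$ contains an open ball $\mathcal B$ centered on $\Gamma$ with the following property. There are $s_1,s_2,s_3\in(0,1)$ and $\rho>0$ such that each $v\in\mathbb R^2$ has an index $i$ with*

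$$v\cdot b(x,s_i)\le-\rho|v|\quad\text{for all }x\in\mathcal B. \tag{8}$$

*Proof.* (a) Let $s$ be a limit point of $\tilde s$. If $y(\xi(s))>0$, then (5) forces $s=1$. This contradicts $y(\xi(1))\le y(\xi(s^*))=0$. The opposite sign is excluded in the same way, so $y(\xi(s))=y(\xi(s^*))$. Both $a_1\xi_1$ and $-a_2\xi_2$ are nonincreasing, hence $\xi(s)=x^*$. Theorem 1 now gives $\alpha^*\to F(x^*)$.

For (b) and (c), write $b^\circ(s)=b(x^\circ,s)$. Neither component is constant, by Assumption 3.3. Monotonicity and Assumption 3.2 then give

$$b_1^\circ(0)>0>b_1^\circ(1),\qquad b_2^\circ(0)<0<b_2^\circ(1).$$

Choose $\omega$ with $\omega_1,\omega_2\ge1$ and $\omega\cdot b^\circ(0)=\omega\cdot b^\circ(1)=0$. Concavity and Assumption 3.3 imply $\omega\cdot b^\circ(s)>0$ on $(0,1)$. Concavity also gives $b_e^\circ(p)\ge0$. Therefore $b_1^\circ\ge0$ on $[0,p]$ and $b_2^\circ\ge0$ on $[p,1]$.

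(b) Put $z_e=a_e(x_e-x_e^\circ)$, so that $y=z_1-z_2$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\tau]$ and to $0$ on $[0,\infty)$. Define $V$ by $\partial_eV=\omega_e\phi(z_e)$. Where $\phi(z_e)>0$ we have $x_e<x_e^\circ$, and so

$$b_e(x,s)\ge b_e^\circ(s)+f_e(x_e^\circ)-f_e(x_e).$$

Since $\omega_e\ge1$, it follows that

$$F+b(x,\beta)\cdot\nabla V\ge F(x^\circ)-c\tau+S,\qquad S=\sum_e\omega_e\phi(z_e)b_e^\circ(\beta).$$

If $y\le0$, write

$$S=\phi(z_2)\,\omega\cdot b^\circ(\beta)+\big(\phi(z_1)-\phi(z_2)\big)\,\omega_1b_1^\circ(\beta).$$

The first term is nonnegative. So is the second, unless $\beta>p$. In that case (5) forces $|y|=O(1/\nu)$, and the second term is $O(1/\nu)$. The case $y\ge0$ is symmetric. Take $\tau$ small, approximate $V$ in $C^1(\mathcal X)$ by a polynomial, and use (1).

(c) The triangle with vertices $b^\circ(0),b^\circ(1/2),b^\circ(1)$ is nondegenerate. The origin lies in the relative interior of the side from $b^\circ(0)$ to $b^\circ(1)$, whose inner normal is $\omega$. Take $\hat x\in\Gamma$ close to $x^\circ$ with $\hat x_1>x_1^\circ$. For $s=0,1$,

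$$\omega\cdot b(\hat x,s)\le F(x^\circ)-F(\hat x)<0.$$

Thus both ends of that side move strictly outward, and the origin stays strictly inside the other two sides. So it is interior to the triangle with vertices $b(\hat x,0),b(\hat x,1/2),b(\hat x,1)$. This persists when the splits $0$ and $1$ are moved slightly into $(0,1)$. We obtain $\min_iv\cdot b(\hat x,s_i)\le-2\rho|v|$ for some $\rho>0$, and continuity gives (8) on a small ball around $\hat x$. ∎

By parts (a) and (b), only the inequality $\limsup\underline\alpha(\mathcal U)\le F(x^\circ)$ remains. Suppose it fails. Then there are $\varepsilon>0$, $\nu_n\to\infty$, $h_n\to0$ and $u_n\in\mathcal U$ with

$$F+L_nu_n\ge F(x^\circ)+\varepsilon\quad\text{on }\mathcal X.$$

Add the constants to $\mathcal U$ and arrange that $u_n(x^\circ)=0$. Put $M_n=\max\{1,\max_{\mathcal X}|\nabla u_n|\}$. Since $\mathcal U$ is finite-dimensional, along a subsequence $u_n/M_n\to u\in\mathcal U$ in $C^1(\mathcal X)$ and $1/M_n\to\mu\ge0$. By (1),

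$$b(x,s)\cdot\nabla u(x)\ge\mu\big(F(x^\circ)+\varepsilon-F(x)\big) \tag{9}$$

whenever $(x,s)$ is a limit of pairs $(x_n,\beta_n(x_n))$. This includes $s=1$ when $y(x)>0$. It also includes every $s\in(0,1)$ when $x\in\Gamma\cap\operatorname{int}\mathcal X$: shift $x_1$ by $\sigma^{-1}(s)/(a_1\nu_n)$.

Choose $\mathcal B\subset\operatorname{int}\mathcal X$ from part (c), with $F<F(x^\circ)+\varepsilon$ on $\mathcal B$. Comparing (8) and (9) shows that $\mu=0$ and that $\nabla u=0$ on $\Gamma\cap\mathcal B$. The first fact gives $\max_{\mathcal X}|\nabla u|=1$. The second, with analyticity and $u(x^\circ)=0$, gives $u=0$ on all of $\Gamma$.

Now consider $\dot x=b(x,1)$. These are two decoupled scalar equations. Their solutions stay in $\mathcal X$ and converge to $\xi(1)$, where $y\le0$. By (4), a solution starting on $\Gamma$ near $x^\dagger$ enters $\{y>0\}$. It must then return to $\Gamma$ or converge to a point of $\Gamma$. Along this arc $u$ is nondecreasing, by (9), and it is zero at both ends. So $u$ vanishes on the arc.

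By the transversality in (4), these arcs cover all points of $\{y>0\}$ near $x^\dagger$. Analyticity gives $u\equiv0$, which contradicts $\max_{\mathcal X}|\nabla u|=1$. ∎

### D. Proof of Theorem 3

We need a place where a polynomial is nearly constant relative to its own size, whatever its coefficients.

**Lemma 3.** *For each $\mu>0$ there is $\gamma\in(0,0.04]$ with the following property. For every $k\ge1$ and every polynomial map $P:\mathbb R^2\to\mathbb R^2$ of degree at most $k$, some $\bar w\in[-0.91,0.91]^2$ satisfies*

$$|P(w)-P(\bar w)|\le\mu|P(\bar w)|\quad\text{whenever }|w-\bar w|_1\le\gamma/k.$$

*Proof.* We use the inequalities of Chebyshev and Bernstein [17]. A real polynomial $R$ of degree at most $n$ satisfies

$$\max_{[-1,1]}|R|\le4^n\max_{[-1/2,1/2]}|R|,\qquad |R'(t)|\le\frac{n}{\sqrt{1-t^2}}\max_{[-1,1]}|R|\quad(|t|<1).$$

Both extend to vector-valued polynomials by taking inner products with unit vectors.

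Assume $P\not\equiv0$, and put $W(w)=(1-w_1^2)^k(1-w_2^2)^k$. Let $\bar w$ maximize $|P|W$ on $[-1,1]^2$, with value $M>0$. For $|t|\le1/2$, maximality gives

$$|P(t,\bar w_2)|\le(4/3)^k(1-\bar w_1^2)^k\,|P(\bar w)|.$$

Chebyshev's inequality then yields $1-\bar w_1^2\ge3/16$, so $|\bar w_1|<0.91$. The same holds for $\bar w_2$.

The polynomial $PW$ has degree at most $3k$ in each variable. On $[-0.95,0.95]^2$, Bernstein's inequality gives $|\partial_i(PW)|\le10kM$, and direct calculation gives $|\partial_i\log W|\le20k$. For $|w-\bar w|_1\le\gamma/k$, we conclude that

$$|P(w)-P(\bar w)|\le\frac{|(PW)(w)-(PW)(\bar w)|}{W(w)}+|P(\bar w)|\Big|\frac{W(\bar w)}{W(w)}-1\Big|\le\big((1+10\gamma)e^{20\gamma}-1\big)|P(\bar w)|.$$

A small $\gamma$ completes the proof. ∎

The estimate of $\alpha^*$ and parts 2 and 3 of Theorem 3 follow from Theorem 1 and Lemma 2, since $h\nu\le1/\nu$.

For part 1, take $\mathcal B\subset\operatorname{int}\mathcal X$ from Lemma 2(c), with center $\hat x$ and with $F\le F(x^\circ)+\varepsilon$ on $\mathcal B$. It suffices to find, for each $u\in\mathcal S_{k,m}$, a point of $\mathcal B$ where $Lu\le0$.

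Set $A=1+\max_i|\sigma^{-1}(s_i)|$. For a fixed small $\ell$ and all large $\nu$, the ball $\mathcal B$ contains

$$\Sigma=\{x:\ |x_1-\hat x_1|\le\ell,\ |y(x)|\le1/\nu\}.$$

Consider a segment in $\Sigma$ on which $y$ is constant and $x_1$ varies by at least $4\pi A/(a_1\nu)$. On it, the argument of $\sigma$ in (5) covers $[1-A,A-1]$. So $\beta$ takes all three values $s_i$ on every such segment.

Let $n=2(m+1)$, and divide $\Sigma$ into an $n\times n$ grid in the coordinates $(x_1,y)$. A line meets the interiors of at most $2n-1$ grid cells, and $m(2n-1)<n^2$. Hence $u$ is a polynomial on the interior of some grid cell. Parametrize that cell by $w\in[-1,1]^2$, with

$$x_1=\text{const}+\ell w_1/n,\qquad y=\text{const}+w_2/(n\nu).$$

Apply Lemma 3 to $P(w)=(\nabla_xu)(x(w))$ with $\mu=\rho/\max|\Delta|$, the maximum being over all $(x,s,c)$. Put $v=P(\bar w)$, and let $i$ be its index in (8).

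The segment $\{|w_1-\bar w_1|\le\gamma/(2k),\ w_2=\bar w_2\}$ has $x_1$-length $\gamma\ell/(kn)\ge\gamma\ell K/(2\nu)$. For large $K$ it therefore contains a point $x$ with $\beta(x)=s_i$.

One step from $x$ changes $w$, in the 1-norm, by at most $chn\nu\le2c/(Kk)$. For large $K$ this is at most $\gamma/(2k)$. So $|\nabla u-v|\le\mu|v|$ along every possible step. By (1) and (8),

$$Lu(x)\le v\cdot b(x,s_i)+\mu|v|\max|\Delta|\le0.\qquad∎$$

## IV. ANALYSIS OF THE GAP UNDER DEAD-BAND ROUTING

We now fix the step size, drop all regularity of the terms, and treat both bounds. Take the links (6) with $Q_1=Q_2=1$. Following the invariant-set reduction of [1], evaluate (2) on $[0,1]^2$, as justified in Example 2. The total inflow there lies between $1$ and $2$. Hence $u=x_1+x_2$ gives

$$1\le\underline\alpha(\mathcal P_1)\le\alpha^*\le\overline\alpha(\mathcal P_1)\le2 \tag{10}$$

for every policy and every compliance law.

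**Theorem 4.** *On these links, fix $h\in(0,1)$ and $0<\eta\le h/4$, and let $C$ be uniform on $[1-\eta,1]$. Put*

$$\alpha_{\rm lo}=1+\frac\eta2,\qquad \alpha_{\rm hi}=2-\frac{\eta}{4-2\eta}.$$

*There are two families $\beta_\kappa^+$ and $\beta_\kappa^-$ of piecewise linear policies satisfying Assumption 1.3 with the following property. For every finite-dimensional space $\mathcal U$ of bounded Borel functions and all sufficiently small $\kappa>0$:*

1. *under $\beta_\kappa^+$, we have $\alpha^*=\alpha_{\rm hi}$ and $\underline\alpha(\mathcal U)\le\alpha_{\rm lo}$;*
2. *under $\beta_\kappa^-$, we have $\alpha^*=\alpha_{\rm lo}$ and $\overline\alpha(\mathcal U)\ge\alpha_{\rm hi}$.*

The space may depend on $h$ and $\eta$, but not on $\kappa$. Since $\alpha_{\rm hi}/\alpha_{\rm lo}\to2$ as $\eta\to0$, no such choice of spaces improves the worst-case factor in (10) for either bound.

The policies depend only on $y=x_1-x_2$. Define

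$$s_0=\frac1{2-\eta},\qquad y_0=\frac{\eta}{2-\eta}\ <\ y_1=\frac{h-2\eta}{2-h}\ <\ y_2=\frac h{2-h},\qquad\lambda=1-h.$$

The *dead-band policy* with radii $\tau<\tau'$ equals $s_0$ for $|y|\le\tau$, equals $0$ for $y\le-\tau'$, and equals $1$ for $y\ge\tau'$. It is linear on the two ramps in between. For $0<\kappa<h\eta/2$ we take

$$\beta_\kappa^+:\ (\tau,\tau')=(y_1+\lambda\kappa,\ y_1+\kappa),\qquad \beta_\kappa^-:\ (\tau,\tau')=(y_0-\kappa,\ y_0-\lambda\kappa).$$

### A. Numerical example

Let $h=0.1$, as in [1], and let $\eta=0.02$. Fix any finite-dimensional space. The policy $\beta_\kappa^+$ has a band of radius slightly above $3/95$. Its throughput exceeds $1.994$, but for small $\kappa$ the space certifies at most $1.01$. The policy $\beta_\kappa^-$ has a band of radius slightly below $1/99$. Its throughput is $1.01$, but for small $\kappa$ the space excludes no demand below $1.994$.

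### B. Proof of Theorem 4

On $[0,1]^2$, the total inflow is $2-|1-2\beta C|$, and $y$ evolves on its own:

$$y'=\lambda y+h(1-2\beta C). \tag{11}$$

The possible successors of $y$ form an interval of length $2h\beta\eta$. Under a stationary law $\pi$, the mean total inflow equals $\pi(F)$.

*Two regimes.* Where $\beta=s_0$, the variable $1-2\beta C$ is uniform on $[-y_0,y_0]$. A stationary law carried by such states has $\pi(F)=2-y_0/2=\alpha_{\rm hi}$.

Next let $I_-=[-y_2,-y_1]$ and $I_+=[y_2,h-\lambda y_1]$. Suppose that $\beta=0$ on $I_-$ and $\beta=1$ on $I_+$. The identities

$$h-\lambda y_2=y_2,\qquad \lambda^2y_1+h^2=y_1+2h\eta \tag{12}$$

show that (11) maps each interval into the other. The mean inflows on them are $1$ and $1+\eta$. A stationary law carried by $I_-\cup I_+$ thus has $\pi(F)=\alpha_{\rm lo}$.

Suppose that an invariant set $S$ is reached with positive probability from every state. Then it carries every stationary law, because stationarity gives $\int_{S^c}\mathbb P_x(X(n)\in S)\,\pi(dx)=0$ for all $n$. By continuity, it suffices to steer each state into the interior of $S$ with finitely many values of $C\in[1-\eta,1]$.

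*Throughput of $\beta_\kappa^+$.* The band $(-\tau,\tau)$ is invariant because $\tau>y_0$. While $y\le-\tau$, the choice $C=1-\eta$ gives $y'\ge\lambda y$. So we reach the band or a state $y\ge\tau$.

While $y\ge\tau$, the choice $C=1$ gives $y'\le\lambda y$. At the last state of this run, the successors form an interval of length at least $h\eta$ whose left end lies in $[\lambda y_1-h,\tau)$. If this interval misses the band, its left end is at most $-\tau-h\eta\le-\tau'$. We have then reached $Z=[\lambda y_1-h,-\tau']$.

Write a point of $Z$ as $-y_1-d$, with $d\ge\kappa$. By (12), its successor is at least $y_1+2h\eta\ge\tau'$. The next step leads to $-y_1-d'$, where $d'$ can be any point of $[\lambda^2d,\lambda^2d+2h\eta]$. Choose $d'=\max\{\lambda^2d,\kappa\}$ repeatedly until $d=\kappa$, and then choose $d'=\lambda^2\kappa$. This point is in the band. Lemma 1 gives $\alpha^*=\alpha_{\rm hi}$.

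*Throughput of $\beta_\kappa^-$.* The set $I_-\cup I_+$ is invariant because $\tau'<y_1$. Let $J=\{\tau'\le|y|\le2y_2-\tau'\}$. On $J$, the choice $C=1$ reverses the sign of $y$ and gives $|y'|-y_2=-\lambda(|y|-y_2)$. So we can come arbitrarily close to $y_2$. A step with $C=1-\eta/2$ then ends near $-y_2+h\eta$, which is interior to $I_-$. It remains to reach $J$, and there are three cases.

- If $|y|>2y_2-\tau'$, then $C=1$ gives $|y'|\le\max\{y_2,|y|-h\}$. Eventually $|y|\le2y_2-\tau'$.
- If $\tau<|y|<\tau'$, every successor satisfies $|y'|\le h-\lambda\tau\le2y_2-\tau'$, and some successor is off the open ramps. Indeed, if $\beta\ge1/4$, the interval of successors is longer than the ramp width $h\kappa$. If $\beta<1/4$, then $y'\ge h/2-y_0>y_0$.
- If $|y|\le\tau$, choose $y'=\min\{\lambda y+hy_0,\tau\}$ until $y=\tau$. One more step reaches $\lambda\tau+hy_0=\tau'\in J$.

Lemma 1 gives $\alpha^*=\alpha_{\rm lo}$.

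*The bounds.* Richter's theorem [15] states that if a probability measure is concentrated on a set $S$, then the mean of an integrable map $S\to\mathbb R^n$ is a finite convex combination of its values on $S$.

Fix one policy $\beta^-_{\kappa_0}$, with operator $L^0$ and a stationary law $\pi$. This law is carried by $I_-\cup I_+$. Transitions of $y$ into $I_-$ have a density, so $\pi$ is concentrated on $S=\{|y|>y_1\}$.

Let $u_1,\dots,u_N$ be a basis of $\mathcal U$. The map $(F,L^0u_1,\dots,L^0u_N)$ has mean $(\alpha_{\rm lo},0,\dots,0)$ under $\pi$. Hence there are finitely many points $x^j\in S$ and convex weights $p_j$ with

$$\sum_jp_j(F+L^0u)(x^j)=\alpha_{\rm lo}\quad\text{for all }u\in\mathcal U. \tag{13}$$

For small $\kappa$, the policies $\beta_\kappa^+$ and $\beta^-_{\kappa_0}$ agree at every $x^j$. The value $Lu(x)$ depends on the policy only through $\beta(x)$. So (13) also holds for the operator of $\beta_\kappa^+$, and $\underline\alpha(\mathcal U)\le\alpha_{\rm lo}$ follows.

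For part 2, start from the constant policy $s_0$. It has a stationary law carried by $|y|\le y_0$, under which $y$ has no atoms. Richter's theorem gives (13) with $\alpha_{\rm hi}$ in place of $\alpha_{\rm lo}$ and with points in $\{|y|<y_0\}$. For small $\kappa$, the policy $\beta_\kappa^-$ equals $s_0$ at these points. Hence $\overline\alpha(\mathcal U)\ge\alpha_{\rm hi}$. ∎

## V. CONCLUDING REMARKS

We studied what is gained by making the linear term in the criteria of [1] nonlinear. Under the conditions of Section III, the best that fixed finite-dimensional analytic spaces certify at high logit gain is the chattering flow. When this is below the throughput, closing the gap requires a worst-case degree linear in the gain. Over all monotone policies on identical triangular links, no finite-dimensional space beats the factor two of the linear term.

These results concern certificates of the form (2), and they do not rule out good performance at moderate gain. Theorem 2 gives no rate, so the exact degree needed for affine costs without a ripple remains open. So does the degree needed when $h$ is of order $1/\nu$. Theorem 4 relies on steep ramps and rare transitions between regimes, and it would be useful to know what survives of it when the mixing time is bounded.

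## APPENDIX

### A. Proof of Lemma 1

The saturated chain is Feller on the compact set $\mathcal X$. Every weak limit of its expected occupation measures over $T\to\infty$ steps is therefore stationary, even if the initial state varies with $T$. The stationary laws form a nonempty compact set, so $\alpha_\pm$ are well defined.

Suppose that $\alpha<\alpha_-$. By the preceding remark, there are $T$ and $\gamma>0$ such that the saturated chain satisfies $\mathbb E_x\sum_{t<T}F(X(t))\ge T(\alpha+\gamma)$ for all $x$.

The total density $Y=X_0+X_1+X_2$ has bounded increments $h(D-F)$. If $Y(t)\ge Y_*:=x_0^c+ThQ_0+\bar x_1+\bar x_2$, then link 0 stays saturated for $T$ steps. The conditional mean of $Y(t+T)-Y(t)$ is then at most $-hT\gamma$. Consequently,

$$\mathbb E[Y(t+T)^2-Y(t)^2]\le-2hT\gamma\,\mathbb EY(t)+c,$$

where $c$ does not depend on the initial condition. Summing over $t$ proves stability.

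Suppose that $\alpha>\alpha_+$. In the same way, for suitable $T$ and $\gamma$, the $T$-step drift of $Y$ is at least $hT\gamma$ whenever $Y\ge Y_*$. The martingale part $Z_n$ of $Y(nT)$ has bounded increments. By Azuma's inequality and a union bound, there is $R$, independent of the initial condition, such that with probability at least $1/2$,

$$Z_n\ge-R-nhT\gamma/2\quad\text{for all }n.$$

Start from $Y(0)\ge Y_*+R$. On this event, induction gives $Y(nT)\ge Y_*+nhT\gamma/2$. Thus $\mathbb EY(t)$ grows linearly, and the network is unstable.

Finally, $\pi(Lu)=0$ for every stationary law $\pi$ and every bounded $u$. So $\inf(F+Lu)\le\pi(F)\le\sup(F+Lu)$, which gives the remaining inequalities. ∎
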